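# A CENTRAL LIMIT THEOREM FOR THE TEST ON SPIKES UNDER LIPSCHITZ CONDITIONING ON THE WHOLE SAMPLE COVARIANCE MATRIX, AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The number of spikes in a generalized spiked model can be tested by summing a smooth function over the non-spiked sample eigenvalues. We show that the central limit theorem for this statistic survives selection based on the whole sample covariance matrix, including its eigenvectors and entries. We assume that the dimension is proportional to the sample size $n$, the underlying variables are i.i.d. with a finite fourth moment, the finitely many discarded terms are asymptotically deterministic, and the variance does not degenerate. A fixed number of spikes may be unbounded. If the variables have a positive continuous density on a connected open set, the statistic is asymptotically independent of all bounded functions of the whitened sample covariance matrix whose operator-norm Lipschitz constant is $o(n/\log n)$. If the variables also have zero skewness or finite Fisher information, the condition $o(n)$ is necessary and sufficient. Without a density, we prove the result for smooth functions of convex statistics, and show that it can fail for general Lipschitz functions. We apply the theorem to estimating the noise variance and to testing equality of the smallest roots.

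*Key words and phrases:* Asymptotic independence; Central limit theorem; Generalized spiked model; Operator norm; Testing the spikes.

## 1. Introduction

This paper concerns observations $T_px_1,\dots,T_px_n$, where $T_p$ is a deterministic $p\times p$ matrix and the $x_j$ have i.i.d. standardized coordinates. The population covariance $\Sigma=T_pT_p^*$ has $M$ distinguished eigenvalues, called spikes. They may lie above, below or between the others, and their eigenvectors are arbitrary. The model goes back to Johnstone (2001). Its spiked sample eigenvalues were located by Baik and Silverstein (2006), Bai and Yao (2012) and Jiang and Bai (2021).

To test the value of $M$, Passemier et al. (2017) and Jiang (2022) discard the spiked sample eigenvalues and sum a function over the rest. Theorem 1 of Jiang (2022) is a central limit theorem (CLT) for this sum. It belongs to the theory of linear spectral statistics of Bai and Silverstein (2004). That theory has been extended to general fourth moments and smooth functions by Najim and Yao (2016), to diverging spikes by Liu et al. (2023), and to general separable models by Ren et al. (2026).

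These limit theorems are unconditional. In practice, the matrix that supplies the test is also used to inspect loadings, screen variables and run other tests, so joint laws are needed. Li et al. (2020) proved that distant spiked eigenvalues are asymptotically independent of the trace in block-diagonal models. The closest work to ours is Zhang et al. (2022), who treated bounded distant spikes and analytic linear spectral statistics without block structure. Quadratic statistics have been paired with maximum-type statistics by Li and Xue (2015) and Yu et al. (2024), and with leading spiked eigenvalues by Lam et al. (2025). For Wigner matrices, see Baik et al. (2018) on outliers and Banerjee (2022) on the edge. Each of these results treats one particular companion statistic.

We replace the particular companion by an arbitrary function of the matrix that is not too sensitive in operator norm. This has three advantages. First, one theorem covers eigenvectors, entries, values of optimization problems and the entire spectrum, and no limit law for the companion is required. Second, under the conditions on the entries given in Section 2, we find the exact admissible sensitivity, which is $o(n)$. This is fine enough to resolve the fluctuations of individual bulk eigenvalues. Third, only four moments are used, and we show that even the unconditional conclusion fails under the weaker tail condition of Jiang (2022).

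For Gaussian data the mechanism is simple. By the classical covariance identity, the covariance of two functions of the normalized data matrix is $1/n$ times an average inner product of their gradients. The gradient of a linear spectral statistic is bounded in operator norm, while that of a $\Lambda$-Lipschitz statistic is $O(\Lambda)$ in the dual norm. The work lies in keeping this duality for non-Gaussian entries. Skewness is the main obstacle, because it produces a term that is too large by a factor $\sqrt n$. We cancel that term by a data-dependent rotation of the sample.

Section 2 states the main results. Sections 3 and 4 give the two applications, and Section 5 concludes. The main theorems are proved in the Appendix.

## 2. Conditional test on spikes in a high-dimensional generalized spiked model

Write the singular value decomposition of $T_p$ as
$$T_p=\tilde U\,\mathrm{diag}(D_1^{1/2},D_2^{1/2})\,U^*,\qquad U=(U_1,U_2).$$
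Here $D_1=\mathrm{diag}(\alpha_1,\dots,\alpha_M)$ lists the spikes with multiplicity. They may depend on $n$ and need not be bounded. With $X=(x_1,\dots,x_n)$, put
$$W=n^{-1}XX^*,\qquad S=T_pWT_p^*.$$
Every function of the sample covariance matrix $S$ is a function of the whitened matrix $W$.

Let $l_1\ge\dots\ge l_p$ be the eigenvalues of $S$, let $H_n$ be the spectral distribution of $\Sigma$, and let $F^{c,H}$ denote the generalized Marčenko–Pastur law. The scalar field is $\mathbb F=\mathbb R$, with $q=1$, or $\mathbb F=\mathbb C$, with $q=0$. Both $T_p$ and $X$ have entries in $\mathbb F$.

The statistic for $\mathcal H_0:M=M_0$ is $\sum_{j\notin\mathcal J}f(l_j)$, where $\mathcal J$ is the set of discarded ranks. We take $f\in C_c^\infty(\mathbb R)$ real. A function that is analytic near a compact set containing the retained eigenvalues reduces to this case by a cutoff.

To define the mean and variance, fix any $\tau>0$ and set $B=U\,\mathrm{diag}(\tau I_M,D_2)U^*$. For non-real $z$, let $\underline m=\underline m(z)$ be the solution, in the same half-plane as $z$, of
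$$z=-\underline m^{-1}+n^{-1}\mathrm{tr}\,B_1(z),\qquad B_k(z)=B(I+\underline mB)^{-k}.\tag{2.1}$$
Let $\tilde f(s+it)=\chi_0(t)\sum_{k\le20}f^{(k)}(s)(it)^k/k!$, where $\chi_0$ is an even smooth cutoff equal to one near zero. Put $\mathcal I[u]=\pi^{-1}\int_{\mathbb C}u(z)\,\partial_{\bar z}\tilde f(z)\,d^2z$. The Helffer–Sjöstrand formula reads $f(s)=\mathcal I[(s-z)^{-1}]$. With $\kappa=\mathrm E|x_{11}|^4-2-q$, define
$$\mu_f=\mathcal I\Big[\frac{q\,\underline m'^2}{n\,\underline m}\mathrm{tr}(B_1B_2)+\frac{\kappa\,\underline m\,\underline m'}{n}\sum_a(B_1)_{aa}(B_2)_{aa}\Big],$$
$$\begin{aligned}\nu_f=(\mathcal I\otimes\mathcal I)\Big[&(q+1)\Big\{\frac{\underline m'(z_1)\underline m'(z_2)}{(\underline m(z_1)-\underline m(z_2))^2}-\frac1{(z_1-z_2)^2}\Big\}\\&+\frac{\kappa\,\underline m'(z_1)\underline m'(z_2)}n\sum_aB_2(z_1)_{aa}B_2(z_2)_{aa}\Big].\end{aligned}$$
These are the formulas of Najim and Yao (2016) for the matrix $B$. We use the following assumptions.

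**Assumption (a):** The $x_{ij}$ are i.i.d. with a fixed law having mean 0, variance 1 and a finite fourth moment, and $\mathrm Ex_{11}^2=0$ in the complex case. Moreover $c_n=p/n\to c\in(0,\infty)$, $M$ is fixed, $\|D_2\|$ is bounded, and $H_n$ converges weakly to a law $H$.

**Assumption (b):** The set $\mathcal J$ is deterministic and of bounded size. There are deterministic $\gamma_j=\gamma_{j,n}$ such that $f(l_j)-f(\gamma_j)\to0$ in probability for $j\in\mathcal J$. Moreover $\liminf\nu_f>0$.

**Assumption (c):** The variable $x_{11}$ has a density $\varrho$ that is positive and continuous on a connected open subset of $\mathbb F$ and zero elsewhere.

For separated distant spikes, Proposition 2.1 of Jiang and Bai (2021) supplies $\gamma_j=\phi(\alpha_k)$, where $\phi(\alpha)=\alpha\{1+c\int t(\alpha-t)^{-1}dH(t)\}$. For close spikes, see Bai and Yao (2012). The normalized statistic is
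$$T_f=\nu_f^{-1/2}\Big\{\sum_{j\notin\mathcal J}f(l_j)-b_f-\mu_f\Big\},\qquad b_f=p\int f\,dF^{c_n,H_n}-\sum_{j\in\mathcal J}f(\gamma_j).$$

We now describe the conditioning. Let $\mathcal L(\Lambda)$ be the class of all $[0,1]$-valued functions on the self-adjoint $p\times p$ matrices such that
$$|h(W)-h(W')|\le\Lambda\|W-W'\|,$$
where $\|\cdot\|$ is the operator norm. Let $\mathcal C(\Lambda)\subset\mathcal L(\Lambda)$ consist of the functions $h=\Theta(\psi_1,\dots,\psi_k)$, with $k$ arbitrary, such that:

- the $\psi_s$ are convex, and their operator-norm Lipschitz constants sum to at most $\Lambda$;
- $\Theta:\mathbb R^k\to[0,1]$ is $C^2$, with $|\nabla\Theta|\le1$ and $\|\nabla^2\Theta\|\le1$.

One may view $h(W)$ as the probability that the data set is selected for testing. With $\Phi$ the standard normal distribution function, set
$$\Delta_n(\mathcal G)=\sup_{h\in\mathcal G}\ \sup_{t\in\mathbb R}\big|\mathrm E\{1(T_f\le t)\,h(W)\}-\Phi(t)\,\mathrm Eh(W)\big|.$$

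Finally, put $r_n=1$ in either of the following cases:

- $\mathrm E(x_{11}|x_{11}|^2)=0$;
- Assumption (c) holds and the Fisher information is finite, meaning that $\varrho$ is weakly differentiable on $\mathbb F$ and $\int|\nabla\varrho|^2/\varrho<\infty$.

Otherwise put $r_n=\log n$. Assumption (c) holds with $r_n=1$ for the standardized Gaussian and uniform laws, Student laws with more than four degrees of freedom, and Gamma laws with shape greater than two.

**Theorem 1.** *Suppose that Assumptions (a) and (b) hold and that $\Lambda_nr_n=o(n)$.*

*(i) If Assumption (c) holds, then $\Delta_n(\mathcal L(\Lambda_n))\to0$.*

*(ii) With or without Assumption (c), $\Delta_n(\mathcal C(\Lambda_n))\to0$.*

The next theorem shows that three of the restrictions are needed.

**Theorem 2.** *(i) Under Assumptions (a) and (b), if $\limsup\Lambda_n/n>0$, then $\Delta_n(\mathcal C(\Lambda_n))\not\to0$. Hence, when $r_n=1$, the condition $\Lambda_n=o(n)$ is necessary and sufficient in both parts of Theorem 1.*

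*(ii) Under Assumptions (a) and (b), suppose that $x_{11}=\pm1$ and that $c$ exceeds a sufficiently large absolute constant. Then $\liminf\Delta_n(\mathcal L(C\sqrt n))\ge1/4$ for some constant $C$.*

*(iii) In Assumption (a), replace the fourth moment condition by $t^4\mathrm P(|x_{11}|>t)\to0$ and $\mathrm E|x_{11}|^4=\infty$. Let $D_2=I$, and let the spikes and $|\mathcal J|$ be bounded. Then $\sum_{j\notin\mathcal J}l_j-b_n$ is not tight for any constants $b_n$.*

**Remark 1.** The choice $h\equiv1$ gives the unconditional CLT. For bounded spikes this is essentially due to Najim and Yao (2016), and we do not claim it as new. It differs in two ways from Theorem 1 of Jiang (2022), as stated in the arXiv version.

First, $\kappa$ replaces a coefficient $\beta$ that depends on $U_1$. Take $D_2=I$, bounded spikes and $f(s)=s$ on the spectrum. The statistic then equals $\mathrm{tr}\,W$ plus a constant plus $o_P(1)$, so its limiting variance is $(q+1+\kappa)c$ for every $U_1$.

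Second, the tail condition of that paper is not sufficient. Theorem 2(iii) applies when the entries of $U_1$ are $O(p^{-1/2})$, although Assumption (b\*) of that paper then holds.

Theorem 1 implies that learning the outcome of the test barely moves the law of the whole matrix.

**Corollary 1.** *Suppose that Assumptions (a)–(c) hold and $n\delta_n/r_n\to\infty$. Let $E$ be a fixed interval of positive length. Then $S$ can be coupled with a matrix $S'$, distributed as $S$ given $T_f\in E$, so that*
$$\mathrm P(-\delta_n\Sigma\preceq S-S'\preceq\delta_n\Sigma)\to1.$$

*Proof.* By Theorem 1(i), $\mathrm E\{h(W)\mid T_f\in E\}-\mathrm Eh(W)\to0$ uniformly on $\mathcal L(1/\delta_n)$. Kantorovich–Rubinstein duality gives a coupling with $\mathrm E\min(1,\|W-W'\|/\delta_n)\to0$. Multiply by $T_p$ and $T_p^*$. ∎

**Corollary 2.** *Suppose that Assumptions (a) and (b) hold and $\Lambda_nr_n=o(n)$. Let $\Xi_n=\xi_n(W)\Rightarrow\Xi$ in $\mathbb R^k$, and assume one of the following:*

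- *Assumption (c) holds, and $\xi_n$ is $\Lambda_n$-Lipschitz on a set containing $W$ with probability tending to one;*
- *each coordinate of $\xi_n$ is a difference of two convex $\Lambda_n$-Lipschitz functions.*

*Then $(T_f,\Xi_n)\Rightarrow(N,\Xi)$, where $N$ is standard normal and independent of $\Xi$.*

*Proof.* Let $\Theta:\mathbb R^k\to[0,1]$ be smooth with compact support. In the first case, $\Theta\circ\xi_n$ extends from the given set to a member of $\mathcal L(C\Lambda_n)$. In the second, it belongs to $\mathcal C(C\Lambda_n)$ after rescaling the arguments. Apply Theorem 1. ∎

**Example 1 (the entire spectrum).** With probability tending to one, $\|W\|\le C$ and $U_1^*WU_1\succeq I/2$. Write $T_p^*v=U_1a+U_2b$, so that $|b|\le C|v|$. Then $|W^{1/2}T_p^*v|\ge|a|/\sqrt2-C|v|$, which gives $\Sigma\preceq C(S+I)$. For two such matrices, $S'+I\preceq(1+C\|W-W'\|)(S+I)$. Therefore
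$$\max_{j\le p}|\log(1+l_j)-\log(1+l_j')|\le C\|W-W'\|,$$
however large the spikes are. Theorem 1(i) thus covers all eigenvalues simultaneously, at any magnification $o(n/r_n)$. When $r_n=1$, this includes $n/\sqrt{\log n}$, the normalization of a single bulk eigenvalue (Su (2006)).

**Example 2 (eigenvectors).** Let $\|\Sigma\|$ be bounded, and let $\hat v$ be the unit eigenvector of a sample eigenvalue that is isolated by a fixed gap with probability tending to one. By the Davis–Kahan inequality, $\hat v\hat v^*$ is $O(1)$-Lipschitz on that event. Theorem 1(i) therefore applies to any bounded Lipschitz function of the entire matrix $\sqrt n\,\hat v\hat v^*$.

**Example 3 (optimization problems).** Let $\|\Sigma\|$ be bounded. Let $\mathcal A$ be any set of self-adjoint matrices of nuclear norm at most one, and let the deterministic function $\mathrm{pen}$ be bounded below on $\mathcal A$. Then $\sup_{A\in\mathcal A}\{\mathrm{tr}(AS)-\mathrm{pen}(A)\}$ is convex and $O(1)$-Lipschitz. Theorem 1(ii) applies, with no condition on the size of $\mathcal A$. Special cases are $\|S-\Sigma\|$, $\max_{a,b}|S_{ab}-\Sigma_{ab}|$, the largest $k$-sparse eigenvalue and its semidefinite relaxation.

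## 3. Application to estimation of the noise variance after selection

Suppose that $\Sigma$ has eigenvalues $\sigma^2(\tilde\alpha_1,\dots,\tilde\alpha_M,1,\dots,1)$, with fixed $\tilde\alpha_1\ge\dots\ge\tilde\alpha_M>1+\sqrt c$. In this section and the next, $\phi(\alpha)=\alpha+c\alpha/(\alpha-1)$. By Baik and Silverstein (2006), $l_k\to\sigma^2\phi(\tilde\alpha_k)$ for $k\le M$.

Let $\hat\sigma^2=(p-M)^{-1}\sum_{j>M}l_j$, and let $\hat\alpha_k$ be the larger root of $\phi(\alpha)=l_k/\hat\sigma^2$. This root exists with probability tending to one and is consistent. The bias-corrected estimator of Passemier et al. (2017) is
$$\hat\sigma_c^2=\hat\sigma^2\Big\{1+\frac{c_n}{p-M}\sum_{k\le M}\frac{\hat\alpha_k}{\hat\alpha_k-1}\Big\}.$$

**Theorem 3.** *In this model, suppose that Assumption (a) holds, $\mathrm E|x_{11}|^4>1$ and $\Lambda_nr_n=o(n)$. Let the data set be selected with probability $h_n(W)$, where $\liminf\mathrm Eh_n(W)>0$. Assume either that $h_n\in\mathcal C(\Lambda_n)$, or that Assumption (c) holds and $h_n\in\mathcal L(\Lambda_n)$. Then, conditionally on selection,*
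$$\frac{(p-M)(\hat\sigma_c^2-\sigma^2)}{\sigma^2\sqrt{(q+1+\kappa)c}}\Rightarrow\mathcal N(0,1).$$

*Proof.* Take $\tau=\sigma^2$, $\mathcal J=\{1,\dots,M\}$ and $f(s)=s$ on a large interval. The classical CLT for $\sigma^2\mathrm{tr}\,W$ identifies the limits $\mu_f\to0$ and $\nu_f\to\sigma^4(q+1+\kappa)c$. Also
$$b_f=\mathrm{tr}\,\Sigma-\sigma^2\sum_k\phi(\tilde\alpha_k)=\sigma^2\Big\{p-M-c\sum_k\frac{\tilde\alpha_k}{\tilde\alpha_k-1}\Big\}.$$
The ratio in the theorem is thus $T_f+o_P(1)$, and Theorem 1 applies. ∎

## 4. Application to testing equality of the smallest roots jointly with a second analysis

Let $c<1$. Suppose that the eigenvalues of $\Sigma$ are $\sigma^2(\tilde\alpha_1,\dots,\tilde\alpha_M,a,1,\dots,1)$, with the $\tilde\alpha_k$ as in Section 3 and a fixed $a\in[1,\tilde\alpha_M)$. The smallest $p-M$ roots are equal exactly when $a=1$. The pseudo-likelihood ratio criterion is equivalent to
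$$R=(p-M)\log\hat\sigma^2-\sum_{j>M}\log l_j.$$
With $f(s)=s-1-\log s$, define
$$T_L=\nu_L^{-1/2}\Big[R-p-(n-p)\log(1-c_n)-\sum_{k\le M}\{f(\hat\alpha_k)-f(\phi(\hat\alpha_k))\}-\mu_L\Big],$$
where $\mu_L=-\frac q2\log(1-c)+\frac12\kappa c$ and $\nu_L=-(q+1)\{\log(1-c)+c\}$. A consistent estimator may replace $\kappa$.

**Theorem 4.** *In this model, suppose that Assumption (a) holds. Let $\Xi_n$ be a real statistic satisfying the conditions of Corollary 2, with continuous limiting distribution function $G$. Then*
$$\mathrm P(T_L\le t,\ \Xi_n\le s)\to\Phi\big(t-\nu_L^{-1/2}f(a)\big)\,G(s).$$

*Proof.* By scale invariance, take $\sigma=\tau=1$. With probability tending to one the spectrum lies in a fixed compact subset of $(0,\infty)$, so $f$ may be cut off. Since $\sum_{j>M}(l_j-1)=O_P(1)$, Taylor's formula gives $R=\sum_{j>M}f(l_j)+o_P(1)$.

Here $B=I$, and the limits of $\mu_f$ and $\nu_f$ are $\mu_L$ and $\nu_L$ by Wang and Yao (2013). The Marčenko–Pastur log-moment and multiplicativity of determinants give
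$$p\int f\,dF^{c_n,H_n}=p+(n-p)\log(1-c_n)+f(a)+\sum_kf(\tilde\alpha_k).$$
Hence $T_L=T_f+\nu_L^{-1/2}f(a)+o_P(1)$, and Corollary 2 applies. ∎

In particular, an analysis based on $\Xi_n$ keeps its limit law when it is carried out only after the model has passed the test.

## 5. Conclusion

Under Assumptions (a)–(c), the CLT for the test on spikes holds conditionally on any selection rule with non-vanishing selection probability and operator-norm sensitivity $o(n/r_n)$. Without a density, it holds for rules built smoothly from convex statistics. The threshold is exact when $r_n=1$. We have not determined whether the logarithm is needed for the remaining skewed laws. The results are asymptotic, and we report no rates or simulations.

## Appendix

Put $Y=X/\sqrt n$, with columns $y_j$. Positions in $Y$ are written $e=(a,i)$, and $x$ is a generic entry of $X$. Functions of $x$ act entrywise on vectors and matrices, and $\circ$ is the entrywise product. A superscript $k$ denotes a real coordinate of an element of $\mathbb F$.

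We write $\|\cdot\|_1$ for the nuclear norm and $\langle A,A'\rangle=\mathrm{Re}\,\mathrm{tr}(A^*A')$, also for scalars. Thus $|\langle A,A'\rangle|\le\|A\|\|A'\|_1$. With $\varsigma=(q+1)/2$, we have $\mathrm E\{x\langle x,v\rangle\}=\varsigma v$ for $v\in\mathbb F$. Let $L_0^2$ be the space of real, centered, square-integrable functions of $x$, and let $\eta=|\mathrm{Im}\,z|$.

Under Assumption (a), $\|W\|\to(1+\sqrt c)^2$ in probability (Bai and Silverstein (2010)). Also $\mathrm E\|W\|\le C$. Indeed, Seginer (2000) bounds $\mathrm E\|X\|^2$ by a constant times the expected largest squared row or column norm, which is $O(n)$ under four moments.

Let $H_n^0$ be the spectral distribution of $B$, and set
$$S_0=B^{1/2}WB^{1/2},\qquad L=\mathrm{tr}f(S_0),\qquad T^0=\nu_f^{-1/2}\Big\{L-p\int f\,dF^{c_n,H_n^0}-\mu_f\Big\}.$$
We use two results of Najim and Yao (2016), valid for bounded $B$ under Assumption (a).

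- By their Theorems 2 and 3, $\nu_f$ is bounded and the Lévy–Prokhorov distance between the law of $\nu_f^{1/2}T^0$ and $\mathcal N(0,\nu_f)$ tends to zero. Hence $T^0\Rightarrow\mathcal N(0,1)$.
- By their (2.5), $u^*\{z(S_0-z)^{-1}+(I+\underline mB)^{-1}\}v\to0$ in probability for deterministic unit vectors $u,v$ and fixed non-real $z$.

### A.1 Removing the spikes

**Lemma 1.** *Under Assumptions (a) and (b), $T_f-T^0\to0$ in probability.*

*Proof.* The matrix $S$ has the same characteristic polynomial as $\{I+U_1(D_1/\tau-I)U_1^*\}S_0$. Hence
$$\frac{\det(S-z)}{\det(S_0-z)}=\det\big[I_M+(D_1/\tau-I)U_1^*\{I+z(S_0-z)^{-1}\}U_1\big].$$
Divide row $k$ by $1+\alpha_k$. The resulting determinant is analytic and locally uniformly bounded off the real axis. It differs by $o_P(1)$ from
$$\prod_k\frac{1+\alpha_k\underline m}{(1+\alpha_k)(1+\tau\underline m)}.$$
By Cauchy's formula, the same holds for the derivatives. The product is bounded away from zero, since $\underline m(z)$ has a non-real limit. Logarithmic differentiation gives
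$$\mathrm{tr}(S-z)^{-1}-\mathrm{tr}(S_0-z)^{-1}=-\underline m'\sum_k\Big(\frac{\alpha_k}{1+\alpha_k\underline m}-\frac\tau{1+\tau\underline m}\Big)+o_P(1).\tag{A.1}$$

The left side is at most $\pi M/\eta$ in modulus, because $Y^*(T_p^*T_p-B)Y$ has rank at most $M$. Let $\underline m_*$ solve (2.1) with $\Sigma$ in place of $B$. Apply the same rank bound to $N$ block-diagonal copies of the two populations with sample size $Nn$, and let $N\to\infty$. This gives $n|\underline m_*-\underline m|\le\pi M/\eta$.

Now subtract the equations for $\underline m_*$ and $\underline m$, and expand to first order. The right side of (2.1) has derivative $1/\underline m'$ in $\underline m$. The maps $w\mapsto\alpha/(1+\alpha w)$ are bounded and Lipschitz away from the real axis, uniformly in $\alpha\ge0$. Hence $n(\underline m_*-\underline m)$ equals the deterministic term in (A.1) up to $o(1)$.

Apply $\mathcal I$ and dominated convergence to obtain
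$$\mathrm{tr}f(S)-L-p\int f\,d(F^{c_n,H_n}-F^{c_n,H_n^0})\to0$$
in probability. Assumption (b) accounts for the discarded terms. ∎

### A.2 A martingale of quadratic forms

Write $Q_j(A)=y_j^*Ay_j-n^{-1}\mathrm{tr}A$. Uniformly over deterministic $A$ with $\|A\|\le1$,
$$\mathrm E|Q_j(A)|^2\le C/n,\qquad\mathrm E\min\{|Q_j(A)|^2,|Q_j(A)|^4\}=o(1/n).\tag{A.2}$$
The first bound is standard. For the second, write
$$nQ_j(A)=\sum_aA_{aa}(|x_{aj}|^2-1)+\sum_{a\ne b}A_{ab}\bar x_{aj}x_{bj}.$$
Approximate $|x|^2-1$ and $x$ within $\varepsilon$ in $L^2$ by bounded centered functions. This splits $Q_j$ as $Q'+Q''$, with $\mathrm E|Q'|^4\le C_\varepsilon/n^2$ and $\mathrm E|Q''|^2\le C\varepsilon^2/n$. The minimum in (A.2) is at most $16|Q'|^4+4|Q''|^2$, and $\varepsilon$ is arbitrary.

The next lemma applies the martingale decomposition of Bai and Silverstein (2004) to a nonlinear function of the statistic.

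**Lemma 2.** *Let $g$, $g'$ and $g''$ be bounded. There are self-adjoint matrices $A_i$ over $\mathbb F$, depending only on $y_1,\dots,y_{i-1}$, such that $\|A_i\|\le C$ and*
$$g(T^0)-\mathrm Eg(T^0)-\sum_{i=1}^nQ_i(A_i)\to0\quad\text{in }L^2.$$

*Proof.* Let $R_i(z)$ be the resolvent of $S_0$ with column $i$ deleted. Put $G=B^{1/2}R_iB^{1/2}$, $a=y_i^*G'(z)y_i$ and $b=1+y_i^*Gy_i$. Let $a_0,b_0$ be the expectations of $a,b$ over $y_i$. Then
$$\mathrm{tr}(S_0-z)^{-1}-\mathrm{tr}R_i=-a/b,\qquad|1/b|,\ |1/b_0|\le|z|/\eta.$$
With $\tilde G=G'-(a_0/b_0)G$,
$$\frac ab-\frac{a_0}{b_0}=\frac{Q_i(\tilde G)}{b_0}+Q_i(\tilde G)\Big(\frac1b-\frac1{b_0}\Big).$$
For bounded $z$, we have $\|\tilde G\|\le C\eta^{-4}$ and $|1/b-1/b_0|\le C\eta^{-2}\min\{1,|Q_i(G)|\}$. By (A.2), the last term has $L^2$ norm $\eta^{-7}o(n^{-1/2})$, uniformly in $z$ and $i$.

Applying $\mathcal I$ gives
$$T^0=t_i+Q_i(K_i)+\epsilon_i.$$
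Here $t_i$ and $K_i$ do not depend on $y_i$, $\|K_i\|\le C$, and $\mathrm E\epsilon_i^2=o(1/n)$. The symmetry $z\mapsto\bar z$ makes $K_i$ self-adjoint over $\mathbb F$.

By Taylor's formula and (A.2), $g(T^0)=g(t_i)+Q_i(g'(t_i)K_i)$ up to an error with second moment $o(1/n)$. Let $\mathrm E_i$ denote expectation given the first $i$ columns. Apply $\mathrm E_i-\mathrm E_{i-1}$ and set $A_i=\mathrm E_{i-1}\{g'(t_i)K_i\}$. The resulting errors are orthogonal martingale differences, so their sum tends to zero in $L^2$. ∎

### A.3 Integration by parts

Fix a sequence $h=h_n$ as in part (i) or part (ii) of Theorem 1. We may assume that $1\le\Lambda=\Lambda_n\le n$.

Multiply $h$ by a fixed smooth cutoff of $\|W\|$ that equals one up to $(1+\sqrt c)^2+1$. In case (ii), this adds one convex argument and changes the bounds on $\Theta$ by a constant factor. In case (i), also mollify the product on a scale so small that it changes by $o(1)$ uniformly. Call the result $F$.

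Then $0\le F\le1$ and $F-h(W)\to0$ in probability. Also $F$ vanishes on a neighborhood of $\{\|W\|\ge C_0\}$, for some constant $C_0\ge1$.

**Lemma 3.** *There are a random self-adjoint matrix $\mathcal N$ and a dense linear subspace $\mathcal R\subset L_0^2$ of bounded functions with the following properties. First, $\|\mathcal N\|_1\le C\Lambda$, and $\mathcal N=0$ when $\|W\|\ge C_0$. Thus $\Gamma=2\mathcal NY$ satisfies $\|\Gamma\|_1\le C\Lambda$. Second, each $u\in\mathcal R$ has a bounded companion $\omega_u:\mathbb F\to\mathbb F$, with $\mathrm E\omega_u(x)=\mathrm E\{xu(x)\}$, such that*
$$\frac1n\sum_e\mathrm E\{u(x_e)Z_eF\}=n^{-3/2}\,\mathrm E\langle\omega_u(X)\circ Z,\Gamma\rangle+O_u(K\Lambda/n)\tag{A.3}$$
*whenever $Z_e$ is real, $|Z_e|\le K$, and $Z_e$ does not depend on $x_e$.*

*Proof in case (i).* Let $\mathcal N$ be the gradient of $F$ in $W$, so that $\Gamma$ is its gradient in $Y$. The bound on $\|\mathcal N\|_1$ is dual to the Lipschitz condition.

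Let $\mathcal U$ be the open set in Assumption (c). For a smooth vector field $j$ with compact support in $\mathcal U$, put $u=-(\mathrm{div}\,j)/\varrho$ and $\omega_u=j/\varrho$. Let $\mathcal R$ consist of these $u$. Ordinary integration by parts gives $\mathrm Eu=0$, $\mathrm E\omega_u=\mathrm E(xu)$, and (A.3) with no error.

A function in $L_0^2$ orthogonal to $\mathcal R$ has zero distributional gradient on the connected set $\mathcal U$. It is therefore constant, and hence zero. So $\mathcal R$ is dense.

*Proof in case (ii).* Let $\mathcal R$ consist of all bounded centered functions, and let $\omega_u$ be the constant $\mathrm E(xu)$. We resample one entry at a time, as in the Efron–Stein inequality and Chatterjee (2008). Let $Y^e$ be $Y$ with $y_e$ replaced by an independent copy $y_e'=x_e'/\sqrt n$. Put $W^e=Y^eY^{e*}$ and $t_e=y_e'-y_e$.

First consider one convex 1-Lipschitz function $\psi$. Choose a measurable subgradient $N$ at $W$, so that $\|N\|_1\le1$, and put $G(Y)=2NY$. For $e=(a,i)$, convexity gives
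$$D_e:=\psi(W^e)-\psi(W)-\langle t_e,G_e(Y)\rangle\ge-|t_e|^2|N_{aa}|.$$
Since $W^e$ and $W$ have the same law, $\mathrm ED_e=\mathrm E\langle y_e,G_e(Y)\rangle$. Using $|D|=D+2\max(-D,0)$, we obtain
$$\sum_e\mathrm E|D_e|\le2\,\mathrm E\,\mathrm{tr}(NW)+2\,\mathrm E\sum_a|N_{aa}|(W_{aa}+1)\le4\,\mathrm E\|W\|+2\le C.$$

Define $D_e'$ by exchanging $Y$ and $Y^e$. It has the same law as $D_e$, and
$$D_e+D_e'=\langle t_e,G_e(Y^e)-G_e(Y)\rangle.$$
Let $\beta_e=\langle t_e,G_e(Y)\rangle$ if $|y_e|\le|y_e'|$, and let $\beta_e=\langle t_e,G_e(Y^e)\rangle$ otherwise. Then $\beta_e$ is within $|D_e|+|D_e'|$ of both $\psi(W^e)-\psi(W)$ and $\langle t_e,G_e(Y)\rangle$. By symmetry,
$$\sum_e\mathrm E\beta_e^2\le8\sum_e\mathrm E|y_e'|^2\,\mathrm E|G_e(Y)|^2\le C/n.$$

Now write $F=\Theta(\psi_1,\dots,\psi_k)$, and let $\mathcal N=\sum_s(\partial_s\Theta)N_s$. Put $\mathcal D_e=F(Y^e)-F(Y)-\langle t_e,\Gamma_e\rangle$. Taylor's formula with increment $(\beta_{e,s})_s$ gives
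$$|\mathcal D_e|\le C\sum_s\big(|D_{e,s}|+|D'_{e,s}|+\beta_{e,s}^2\big).$$
Scaling the preceding bounds by the Lipschitz constants yields $\sum_e\mathrm E|\mathcal D_e|\le C(\Lambda+\Lambda^2/n)\le C\Lambda$. Finally,
$$\begin{aligned}\mathrm E\{u(x_e)Z_eF\}&=\mathrm E\big[u(x_e')Z_e\{F(Y^e)-F(Y)\}\big]\\&=n^{-1/2}\,\mathrm E\langle\omega_uZ_e,\Gamma_e\rangle+O(\|u\|_\infty K\,\mathrm E|\mathcal D_e|).\end{aligned}$$
Summing over $e$ proves (A.3). ∎

The continuous map $u\mapsto\mathrm E(xu)$ sends $L_0^2$ onto the finite-dimensional space $\mathbb F$, so it also sends $\mathcal R$ onto $\mathbb F$. Consequently, every $u\in L_0^2$ can be approximated in $L^2$ by elements of $\mathcal R$ with the same value of $\mathrm E(xu)$. We call these *matched approximations*. They do not depend on $n$.

### A.4 Two auxiliary bounds

**Lemma 4.** *(i) Let $u\in L_0^2$ be bounded. Let $Z_e$ and $Z_e^{e'}$ be real and square-integrable, where $Z_e$ does not depend on $x_e$, and $Z_e^{e'}$ depends on neither $x_e$ nor $x_{e'}$. Then*
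$$\mathrm E\Big\{\sum_eu(x_e)Z_e\Big\}^2\le\|u\|_\infty^2\Big\{\sum_e\mathrm EZ_e^2+\sum_{e\ne e'}\mathrm E(Z_e-Z_e^{e'})^2\Big\}.$$

*(ii) Let $\omega,\theta:\mathbb F\to\mathbb F$ be bounded, let $G\in C_c^2(\mathbb F^2)$, and let $A$ be deterministic with $\|A\|\le2$. The matrix $Z_{aj}=G(\omega(x_{aj}),(A\theta(x_j))_a)$ satisfies $\mathrm E\|Z-\mathrm EZ\|\le C\sqrt n$, where $C$ does not depend on $A$ or $n$. In particular, $\mathrm E\|\omega(X)-\mathrm E\omega(X)\|\le C\sqrt n$.*

*Proof.* (i) For $e\ne e'$, integrating over $x_e$ or $x_{e'}$ shows that
$$\mathrm E\{u(x_e)u(x_{e'})Z_eZ_{e'}\}=\mathrm E\{u(x_e)u(x_{e'})(Z_e-Z_e^{e'})(Z_{e'}-Z_{e'}^e)\}.$$
Use $2|ab|\le a^2+b^2$ and sum.

(ii) We may take $G$ real. It is a difference of two convex Lipschitz functions, since $G(z)+C\sqrt{1+|z|^2}$ is convex for large $C$. Split a real unit vector $v$ into its positive and negative parts. Then $\sum_av_aZ_{aj}$ is a difference of two convex $C$-Lipschitz functions of the independent bounded vectors $(\omega(x_{aj}),\theta(x_{aj}))$, $a\le p$.

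By the convex concentration inequality of Talagrand (1995), this sum is sub-Gaussian about its mean with a bounded parameter. The columns are independent, so the same holds for $v^{\mathsf T}(Z-\mathrm EZ)w$ for each real unit vector $w$. A union bound over $1/4$-nets of the two spheres completes the proof. ∎

### A.5 The main estimate

**Lemma 5.** *Fix $\delta\in(0,1)$. Let $I$ be a set of $m\ge\delta n$ columns. Let $A$ be self-adjoint over $\mathbb F$, with $\|A\|\le1$, and depend only on the columns outside $I$. Then, uniformly in $I$ and $A$,*
$$\mathrm E\Big\{F\sum_{j\in I}Q_j(A)\Big\}\to0.$$

*Proof.* All arrays below are set to zero outside the columns in $I$. Their moments are computed conditionally on the other columns, so that $A$ can be treated as deterministic. Constants may depend on $\delta$.

Let $A^\circ$ be $A$ with its diagonal removed. Put
$$w=\varsigma^{-1}\mathrm E(x|x|^2),\qquad u_0(x)=|x|^2-1-\langle w,x\rangle,\qquad d_a=A_{aa}w.$$
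Then $\mathrm E(xu_0)=0$, and $\sum_{j\in I}Q_j(A)=N_1+N_2+N_3$, where
$$N_1=\frac1n\sum_eA_{aa}u_0(x_e),\qquad N_2=\frac1n\sum_{j\in I}x_j^*A^\circ x_j,\qquad N_3=\frac1n\sum_e\langle x_e,d_a\rangle.$$
Fix $\varepsilon>0$.

*Step 1: the diagonal term.* Replace $u_0$ by a matched approximation $u$ within $\varepsilon$. This changes $N_1$ by $O(\varepsilon)$ in $L^2$. Since $\mathrm E\omega_u=0$, (A.3) and Lemma 4(ii) give
$$|\mathrm E(FN_1)|\le C\varepsilon+C_\varepsilon\Lambda/n.$$
As $\varepsilon$ is arbitrary, $\mathrm E(FN_1)\to0$.

*Step 2: the off-diagonal term.* Choose $\theta:\mathbb F\to\mathbb F$, with coordinates in $\mathcal R$, within $\varepsilon$ of $x$ in $L^2$. Replacing $x_j$ by $\theta(x_j)$ changes $N_2$ by $O(\varepsilon)$ in $L^2$. The new sum is $n^{-1}\sum_k\sum_e\theta^k(x_e)\xi_e^k$, where $\xi_{aj}=(A^\circ\theta(x_j))_a$. The variable $\xi_e$ is centered, does not depend on $x_e$, and satisfies $\mathrm E|\xi_e|^4\le C_\varepsilon$.

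Let $\chi(\xi)=K\chi_1(\xi/K)$, where $\chi_1:\mathbb F\to\mathbb F$ is smooth, compactly supported and equal to the identity on the unit ball. Replace $\xi_e$ by $\hat\xi_e=\chi(\xi_e)-\mathrm E\chi(\xi_e)$. Then $\mathrm E|\xi_e-\hat\xi_e|^2\le C_\varepsilon/K^2$. Deleting the term $A_{ab}\theta(x_{bj})$ from $\xi_{aj}$ changes $\xi_{aj}-\chi(\xi_{aj})$ by at most
$$C_\varepsilon|A_{ab}|\,1(|\xi_{aj}|>K-C_\varepsilon).$$
Since $\sum_b|A_{ab}|^2\le1$, Lemma 4(i) bounds the $L^2$ cost of this replacement by $C_\varepsilon/K$.

Now apply (A.3). For $\omega=\omega_{\theta^k}$, the independence of $x_e$ and $\xi_e$ gives
$$\omega(x_e)\hat\xi_e^k=\big[\omega(x_e)\chi^k(\xi_e)-\mathrm E\{\omega(x_e)\chi^k(\xi_e)\}\big]-\mathrm E\chi^k(\xi_e)\,\{\omega(x_e)-\mathrm E\omega\}.$$
The factor $\mathrm E\chi^k(\xi_e)$ is bounded and depends only on the row. By Lemma 4(ii), both matrices on the right have expected norm at most $C_{\varepsilon,K}\sqrt n$. Thus
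$$|\mathrm E(FN_2)|\le C\varepsilon+C_\varepsilon/K+C_{\varepsilon,K}\Lambda/n.$$
Let $n\to\infty$, then $K\to\infty$, then $\varepsilon\to0$. If $w=0$, the lemma is proved.

*Step 3: rotating the skewness term.* For $e=(a,i)$ with $i\in I$, define
$$v_{ai}=\sum_{b\ne a}\langle d_b,y_{bi}\rangle,\qquad s_e=\sum_{j\in I\setminus\{i\}}y_{aj},\qquad\rho_e=\sum_{j\in I\setminus\{i\}}y_{aj}v_{aj},$$
$$V_e=d_a+\frac n{\varsigma m}(\rho_e-s_ev_e).$$
The variables $v_e$, $s_e$, $\rho_e$ and $s_ev_e$ have bounded fourth moments. The variable $V_e$ does not depend on $x_e$, and it is a real-affine function of each other entry in the columns $I$.

By antisymmetry, $\sum_{i\ne j}\langle y_{ai},y_{aj}\rangle(v_{aj}-v_{ai})=0$ for every $a$. This gives the exact identity
$$N_3=\frac1n\sum_e\langle x_e,V_e\rangle.\tag{A.4}$$

We claim that
$$\mathrm E|\langle V,\Gamma\rangle|\le C\Lambda\sqrt n.\tag{A.5}$$
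Put $\tilde v_j=\sum_b\langle d_b,y_{bj}\rangle$ and $\Omega_{ji}=(\tilde v_j-\tilde v_i)1(i,j\in I)$. Then
$$V_{ai}=\frac n{\varsigma m}(Y\Omega)_{ai}+\Big\{d_a-\frac n{\varsigma m}\sum_{j\in I}y_{aj}\langle y_{aj},d_a\rangle\Big\}+\frac n{\varsigma m}\langle d_a,y_{ai}\rangle\sum_{j\in I}y_{aj}.$$
Since $\Omega$ is real antisymmetric and $Y^*\mathcal NY$ is self-adjoint, $\langle Y\Omega,\Gamma\rangle=0$. The expression in braces does not depend on $i$, and has mean zero and variance $O(1/n)$. It therefore defines a rank-one matrix of expected norm $O(\sqrt n)$. The last matrix has norm at most $C\sqrt n\|Y\|^2$, which is $O(\sqrt n)$ wherever $\Gamma\ne0$. This proves (A.5).

*Step 4: truncating the rotated array.* For $K\ge1$, put $[z]_K=z\min(1,K/|z|)$ and
$$\hat V_e=d_a+\frac n{\varsigma m}\big([\rho_e]_{K^2}-[s_e]_K[v_e]_K\big).$$
We show that, for each fixed $u\in L_0^2$,
$$\frac1n\sum_e\mathrm E\{u(x_e)V_e^kF\}=n^{-3/2}\,\mathrm E\langle\mathrm E(xu)\,\hat V^k,\Gamma\rangle+O(\varepsilon)+O_\varepsilon\big(K^{-1/2}+K^2\Lambda/n\big).\tag{A.6}$$

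First replace $u$ by a matched approximation $\tilde u$ within $\varepsilon$. The function $u-\tilde u$ is orthogonal to all real-affine functions of $x$, and $V_{e'}$ is affine in $x_e$. Hence the variables $(u-\tilde u)(x_e)V_e^k$ are pairwise orthogonal. The $L^2$ cost is $O(\varepsilon)$.

Next replace $V$ by $\hat V$. We apply Lemma 4(i) with $Z_e=V_e^k-\hat V_e^k$, and with $Z_e^{e'}$ obtained by setting $x_{e'}=0$. Both variables vanish unless one of $|\rho_e|,|s_e|,|v_e|$ exceeds $K$ before or after this change. That event has probability $O(K^{-2})$.

For $b\ne a$ and $j\in I\setminus\{i\}$, the difference $|Z_e-Z_e^{e'}|$ is at most a constant times
$$|y_{aj}|(|v_{aj}|+|v_e|),\qquad|s_e||y_{bi}|,\qquad|y_{aj}||y_{bj}|,$$
according as $e'=(a,j)$, $(b,i)$ or $(b,j)$. The two factors in each product are independent, so the squared $L^4$ norms of these bounds sum over $e'$ to $O(1)$. Also $\mathrm EZ_e^4\le C$. The Cauchy–Schwarz inequality now gives
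$$\mathrm EZ_e^2+\sum_{e'}\mathrm E(Z_e-Z_e^{e'})^2\le C/K.$$
The $L^2$ cost of this replacement is therefore $O_\varepsilon(K^{-1/2})$.

Now use (A.3), noting that $|\hat V_e|\le CK^2$. With $\bar\omega=\omega_{\tilde u}-\mathrm E(xu)$, it remains to prove
$$\mathrm E\|\bar\omega(X)\circ\hat V^k\|\le C_\varepsilon K^2\sqrt n.$$
In $\hat V_e$, replace $\rho_e$, $s_e$ and $v_e$ by $\rho_e+y_ev_e$, $s_e+y_e$ and $\tilde v_i$. Each entry changes by at most $C|y_e|(|v_e|+K)$, so the expected Frobenius norm of the change is $O(K\sqrt n)$. The first two new quantities depend only on the row index, and the third only on the column index. The new entrywise product is thus a sum of three terms $D\,\bar\omega(X)D'$, with $D,D'$ diagonal and $\|D\|\|D'\|\le CK^2$. Lemma 4(ii) completes the proof of (A.6).

*Step 5: finite Fisher information.* Here Assumption (c) holds, so it suffices to treat case (i), in which $F$ is smooth. Let $\zeta=-\nabla\varrho/\varrho$, whose coordinates lie in $L_0^2$. In (A.4), write $x=\varsigma\zeta(x)+\{x-\varsigma\zeta(x)\}$.

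By ordinary integration by parts, the first summand contributes $\varsigma n^{-3/2}\mathrm E\langle V,\Gamma\rangle$ to $\mathrm E(FN_3)$. This is $O(\Lambda/n)$ by (A.5). Each coordinate $u$ of the second summand satisfies $\mathrm E(xu)=0$, so the main term in (A.6) vanishes. Letting $n\to\infty$, then $K\to\infty$, then $\varepsilon\to0$ gives $\mathrm E(FN_3)\to0$.

*Step 6: the remaining laws.* Now $\Lambda\log n=o(n)$. Take $K=C_1\sqrt{\log n}$, with $C_1$ large, and apply (A.6) to the coordinates of $x$. By (A.4),
$$\mathrm E(FN_3)=\varsigma n^{-3/2}\,\mathrm E\langle\hat V,\Gamma\rangle+O(\varepsilon)+o(1).$$

Where $\Gamma\ne0$, every entry $y$ of $Y$ equals $\check y=y1(|y|\le C_0)$. For $|b|\le1$, $\lambda=\sqrt{\log n}$ and large $n$,
$$\mathrm Ee^{\lambda\langle b,\check y\rangle}\le1+\frac{C\lambda}{n^2}+\frac{\lambda^2}{2n}+\frac{C\lambda^3e^{C_0\lambda}}{n^{3/2}}\le1+\frac{\log n}n.$$
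Hence a sum of $O(n)$ independent terms $\langle b_j,\check y_j\rangle$, with $|b_j|\le1$, is $O(\sqrt{\log n})$ outside an event of probability $n^{-20}$. Apply this to all $v_e$ and $s_e$. Then apply it to $\rho_e$, conditionally on the other rows, with coefficients of size $O(\sqrt{\log n})$. For large $C_1$, we obtain
$$\mathrm P(\Gamma\ne0,\ \hat V\ne V)\le n^{-10}.$$

The squared Frobenius norm of $\hat V-V$ has mean $O(n^2)$, so $\mathrm E|\langle\hat V-V,\Gamma\rangle|\le C\Lambda n^{-4}$. Together with (A.5), this gives $\mathrm E(FN_3)\to0$. ∎

### A.6 Proof of Theorem 1

Let $g$ and $A_i$ be as in Lemma 2. Then
$$\mathrm{Cov}\{g(T^0),F\}=\sum_i\mathrm E\{FQ_i(A_i)\}+o(1).$$
By martingale orthogonality and (A.2), the indices $i>(1-\delta)n$ contribute $O(\sqrt\delta)$.

For any other $i$, exchanging column $i$ with a later column preserves $F$, $A_i$ and the law of $Y$. Hence Lemma 5 gives, uniformly in these $i$,
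$$\mathrm E\{FQ_i(A_i)\}=\frac1{n-i+1}\,\mathrm E\Big\{F\sum_{j\ge i}Q_j(A_i)\Big\}=o(1/n).$$
Since $\delta$ is arbitrary, the covariance tends to zero.

Together with Lemma 1 and $T^0\Rightarrow\mathcal N(0,1)$, this yields
$$\mathrm E\{g(T_f)h_n(W)\}-\mathrm Eh_n(W)\int g\,d\Phi\to0.$$
Because $0\le h_n\le1$, we may bound $1(\cdot\le t)$ above and below by smooth functions and pass to the limit. Monotonicity in $t$ and continuity of $\Phi$ make the convergence uniform in $t$. The sequence $h_n$ was arbitrary in its class, so the supremum over the class also tends to zero. ∎

### A.7 Proof of Theorem 2

(i) Write $f=f_1-f_2$, with $f_1$ and $f_2$ convex and Lipschitz. Each $\mathrm{tr}f_k(B^{1/2}WB^{1/2})$ is convex in $W$, and is $Cn$-Lipschitz by Weyl's inequality. Thus $h=\Phi(\varepsilon T^0)$ belongs to $\mathcal C(C\varepsilon n)$. For small fixed $\varepsilon$, it lies in $\mathcal C(\Lambda_n)$ along a subsequence. By Lemma 1, with $N$ standard normal,
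$$\mathrm E\{1(T_f\le0)h\}-\tfrac12\mathrm Eh\to\mathrm{Cov}\{1(N\le0),\Phi(\varepsilon N)\}<0.$$

(ii) We show that typical values of $W$ are separated. The argument is a robust form of a phenomenon found by Odlyzko (1988), and uses the small-ball method of Koltchinskii and Mendelson (2015).

For $a\in\mathbb R^n$ and a uniform sign vector $\sigma$, the variable $(a^{\mathsf T}\sigma)^2-1$ has second moment
$$d(a)^2=(|a|^2-1)^2+2\sum_{i\ne j}a_i^2a_j^2.$$
By hypercontractivity and the Paley–Zygmund inequality, its modulus is at least $d(a)/2$ with probability at least $1/144$. These events are Boolean combinations of four half-spaces, so they form a class of Vapnik–Chervonenkis dimension $O(n)$. Their frequencies among the $p$ rows of $X$ are therefore uniformly within $O(\sqrt{n/p})+o_P(1)$ of their probabilities.

For large $c$, the following two properties thus hold with probability tending to one, the second by the Bai–Yin theorem:

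- for every $a$, at least $p/288$ indices $b$ satisfy $|(Xa)_b^2-1|\ge d(a)/2$;
- all $n$ singular values of $X$ lie in $[\sqrt p/2,2\sqrt p]$.

Let $X$ and $X'$ be sign matrices with both properties. Suppose that $\|W-W'\|\le\varepsilon/\sqrt n$, where $\varepsilon$ is a small absolute constant. If $\Pi$ projects onto the orthogonal complement of the range of $X$, then
$$\|\Pi X'\|=n\|\Pi(W'-W)X'(X'^{\mathsf T}X')^{-1}\|\le2\varepsilon.$$
Each column $x'$ of $X'$ therefore satisfies $|x'-Xa|\le2\varepsilon$ for some $a$. Since $|(Xa)_b^2-1|\le3|(Xa)_b-x_b'|$, the first property gives $d(a)\le C\varepsilon/\sqrt p$.

Let $a_j$ be a coordinate of $a$ of largest modulus. Then
$$d(a)^2\ge(|a|^2-1)^2+2|a|^2(|a|^2-a_j^2),$$
so $a$ is within $Cd(a)$ of plus or minus the $j$th basis vector. It follows that $|x'\mp x_j|\le C\varepsilon<2$, and hence $x'=\pm x_j$. As $X'$ has full column rank, distinct columns give distinct $j$. Thus $W'=W$.

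Consequently, on a set of probability tending to one, distinct values of $W$ are more than $\varepsilon/\sqrt n$ apart. The restriction of $1(T_f\le0)$ to this set extends to some $h\in\mathcal L(\sqrt n/\varepsilon)$. For this $h$, we have $\mathrm E\{1(T_f\le0)h\}-\frac12\mathrm Eh\to\frac14$.

(iii) Under the tail condition, $\|W\|=O_P(1)$ by Silverstein (1989), applied to the real and imaginary parts. Hence $\sum_{j\notin\mathcal J}l_j=\mathrm{tr}\,W+O_P(1)$.

Let $\varphi$ be the characteristic function of $|x|^2$. This variable has infinite variance, so Fatou's lemma gives $(1-|\varphi(s)|^2)/s^2\to\infty$ as $s\to0$. Therefore, for every $t\ne0$,
$$|\mathrm Ee^{it(\mathrm{tr}\,W-b_n)}|=|\varphi(t/n)|^{pn}\to0.$$
No subsequence of $\mathrm{tr}\,W-b_n$ can converge in distribution, so the sequence is not tight. ∎
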